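\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HC}{\mathcal{H}_{\mathrm{CNN}}}
\newcommand{\HF}{\mathcal{H}_{\mathrm{FCN}}}
\newcommand{\conv}{\operatorname{conv}}

\title{Lower Bounding the Rademacher Complexity of\\ Fourier Neural Operators with Locally Decodable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Fourier neural operator (FNO) learns a map between functions through trainable Fourier multipliers. Kim and Kang bounded its Rademacher complexity using $(p,q)$ group norms of the weights and the dual $p^*$ norm of the inputs. For $D$ layers and $K$ modes, their bound contains the factor $K^{D/p^*}$ and does not decrease with the sample size $m$. We determine how far it can be improved for ReLU networks. For FNOs with convolutional layers, we find the exact exponents of $K$, $m$, and the width, for all $p$ and $q$ and at every depth and resolution. The best rate that is independent of the number of modes is $m^{-1/2}$ for $p\le2$ and $m^{1/2-2/p+o(1)}$ for $2<p<4$. At $p=4$, there is no decay at all. For $p>4$, the complexity stays at $K^{1/2-2/p+o(1)}$ until $m$ reaches $K$. For FNOs with fully connected layers, $p\ge4$, and $m\le K$, we also find the exact exponent of $K$, which can grow linearly with the depth. The lower bounds come from a single Fourier neuron whose spatial mean locally decodes a Reed--Muller code.
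\end{abstract}

\section{Introduction}

Neural operators approximate maps between function spaces, and the FNO \citep{Li21} is among the most widely used. Its generalization error was studied by \citet{KK22}, who extended the group norms of \citet{NTS15} to Fourier layers. Two features of their bound stand out. It does not improve with more samples, and the exponent of the number of modes is proportional to the depth.

Later studies obtained decaying bounds under other hypotheses. These include bounds for operators with uniformly bounded kernels \citep{Ben23}, covering number bounds that depend on the size of the architecture \citep{KLM24,CSW26}, and cutoff-independent bounds for Picard-type networks with a fixed spectral part \citep{TS26}. For a linear Fourier layer on Sobolev data, \citet{ST24} proved the rate $m^{-1/2}$ independently of the number of modes, and suggested that similar bounds may hold for FNOs. To our knowledge, it has not been determined whether the two features above are necessary under the norms of Kim and Kang. We show that each is necessary for some $(p,q)$, and that the threshold is $p=4$.

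\subsection{Overview of FNOs}

An FNO lifts its input to $H$ channels, applies $D$ Fourier layers, and projects the result. Each layer adds a multiplier on $K$ modes to a linear map in physical space, and then applies an activation. Following \citet{KK22}, we take the physical-space map to be either a convolutional (CNN) layer or a fully connected (FCN) layer. A CNN kernel of size one gives the usual FNO layer.

\subsection{PAC learning and locally decodable codes}

In PAC learning, the Rademacher complexity measures how well a class fits random signs. A locally decodable code \citep{KT00} stores many signs so that each can be recovered from a few randomly placed queries. Reed--Muller codes achieve this by querying a polynomial along a line \citep{BF90}. \citet{BDG17} showed that such codes are essentially equivalent to failures of uniform convergence for smooth functions on the Boolean cube, with examples based on lines in prescribed directions. We take this idea from them.

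Using it in an FNO raises three difficulties. The queries must be translations of a cyclic grid, the decoder must be a ReLU without bias, and the codeword must have a flat spectrum. The closest network construction we know is that of \citet{VSS22}. They use shifted sparse inputs to obtain a lower bound for max pooling that is logarithmic in the number of patches. Our construction uses average pooling and fits $K^{1-o(1)}$ signs.

\subsection{Our Contributions}

Put $\theta=(1/p^*-1/q)_+$. When the product of the weight norms and the input norm are at most one, the argument of Kim and Kang bounds the complexity by $H^{(D+1)\theta}K^{D/p^*}$. For CNN layers, Theorem~\ref{thm:cnn} replaces $K^{D/p^*}$ with
\begin{equation}\label{eq:phi}
\Phi_p(K,m)=
\begin{cases}
m^{-1/2}, & p\le2,\\
K^{1-2/p}\,m^{-1/2}, & p>2,\ m\ge K,\\
m^{1/2-2/p}, & 2<p\le4,\ m\le K,\\
K^{1/2-2/p}, & p\ge4,\ m\le K,
\end{cases}
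\end{equation}
and shows that none of these exponents can be lowered. For FCN layers with $p\ge4$ and $m\le K$, Theorem~\ref{thm:fcn} shows that the best exponent of $K$ valid at all resolutions is
\begin{equation}\label{eq:alpha}
\alpha_D=\frac12-\frac2p+\Big\lfloor\frac{D-1}2\Big\rfloor
\Big(\frac1{\max(q,p^*)}-\frac12-\frac1p\Big)_+ .
\end{equation}
Thus, the exponent can grow with the depth for one of their two architectures, but not for the other. The lower bounds also apply to the generalization error of empirical risk minimization. Section~4 evaluates the rates in several cases.

\section{Preliminary}

\noindent{\bf Notation.} We let $1\le p,q\le\infty$, $1/p+1/p^*=1$, and $\sigma(z)=z_+=\max(z,0)$. For arrays of weights or Fourier coefficients, $\|\cdot\|_p$ is the unnormalized $l_p$ norm. Constants hidden in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on the dimension $d$, the depth $D$, the kernel size $c$, and the parameters $\delta$ and $r$ where these occur.

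\medskip
\noindent{\bf Discretization of data.} Inputs and outputs are real functions on the grid $\Omega=(\nu^{-1}\Z/\Z)^d$, which has $N=\nu^d$ points. We write $\langle f\rangle=N^{-1}\sum_x f(x)$ and $\|f\|_{L^s}=\langle|f|^s\rangle^{1/s}$.

\medskip
\noindent{\bf Fourier transform.} Let $e_k(x)=e^{2\pi i k\cdot x}$ and $\hat f(k)=\langle fe_{-k}\rangle$. The retained modes are $|k|_\infty\le\kappa$, and their number is $K=(2\kappa+1)^d\le N$. A multiplier is an array on these modes with $R_{-k}=\overline{R_k}$. It acts by
\[
T_Rf=\sum_{|k|_\infty\le\kappa}R_k\hat f(k)e_k .
\]
Kim and Kang index only nonnegative frequencies. We use the symmetric set so that $T_Rf$ is real.

We denote by $F$ the product of $d$ Fej\'er kernels of degree $\kappa$. It satisfies $0\le F\le K$ and $\sum_k\hat F(k)^2\gtrsim K$. Every translate of $F$ has grid mean one. Hence
\begin{equation}\label{eq:fejer}
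\|F(\cdot+t)\|_{L^s}\le K^{1-1/s}\qquad(t\in\R^d,\ s\ge1).
\end{equation}

\begin{definition}[FNO]
For $P,Q\in\R^H$, an FNO $h$ is given by
\[
v_{0,j}=P_ja,\qquad
v_{t,j}=\sigma\Big((A_tv_{t-1})_j+\sum_{l=1}^HT_{R_{t,jl}}v_{t-1,l}\Big),\qquad
h(a)=\sum_{j=1}^HQ_jv_{D,j}.
\]
In an FCN layer, $(Av)_j(x)=\sum_{z,l}A_{xj,zl}v_l(z)$. In a CNN layer, $(Av)_j=\sum_{z,l}A_{j,zl}U_zv_l$. Here, $z$ runs over a centered box of $c$ grid offsets, and $U_z$ is the shift by $z$ with zero or periodic padding.
\end{definition}

\section{Generalization bounds for FNOs}

We first construct the codes and place them in one Fourier neuron. We then prove the upper bounds and combine the two parts.

\subsection{Mathematical Setup}

\begin{definition}[Weight norms and hypothesis classes]
The norm $\|\cdot\|_{p,q}$ takes the $l_p$ norm over input channels, input positions or offsets, and frequencies. It then takes the $l_q$ norm over the output indices. Set
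\[
\|(A,R)\|=
\begin{cases}
c^{1/p^*}\|A\|_{p,q}+\|R\|_{p,q}&\text{for a CNN layer},\\
N^{\theta}\|A\|_{p,q}+\|R\|_{p,q}&\text{for an FCN layer}.
\end{cases}
\]
The classes $\HC$ and $\HF$ consist of the respective FNOs with
\[
\|P\|_q\|Q\|_p\prod_{t=1}^D\|(A_t,R_t)\|\le1 .
\]
The class of single neurons is $\mathcal N_\kappa=\{a\mapsto\sigma(T_Ra):\|R\|_p\le1\}$.
\end{definition}

These are the layer norms of \citet{KK22} with the factor $K^{1/p^*}$ removed from the $R$ term, because that factor is the one we wish to optimize. In the FCN case, we have also moved the factor $N^\theta$ from their bound into the norm.

\begin{definition}[Rademacher complexity]
For independent uniform signs $\epsilon_i$, let
\[
\mathcal R_m(\mathcal H)=\sup_{a_i,\psi_i}\ \E\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\epsilon_i\psi_i(h(a_i)),
\qquad
\rho_m(\mathcal H)=\sup_\mu\ \E\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\epsilon_i\langle h(a_i)\rangle .
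\]
In $\mathcal R_m$, the inputs satisfy $\|a_i\|_{L^{p^*}}\le1$, and each $\psi_i$ is $1$-Lipschitz on $L^1$. An example is the loss $\psi_i(v)=\|v-u_i\|_{L^1}$. In $\rho_m$, the inputs are drawn independently from a finitely supported distribution $\mu$ on the same unit ball.
\end{definition}

Subtracting $\psi_i(0)$ and discarding the signs gives
\begin{equation}\label{eq:trivial}
\rho_m(\mathcal H)\le\mathcal R_m(\mathcal H)\le\sup\{\|h(a)\|_{L^1}:h\in\mathcal H,\ \|a\|_{L^{p^*}}\le1\}.
\end{equation}
Kim and Kang attach a sign to every grid value, but they also discard the signs (their Lemma~4). Their Lemmas~3 and 3$'$ bound the right-hand side of \eqref{eq:trivial} by $H^{(D+1)\theta}K^{D/p^*}$. We bound $\rho_m$ from below and $\mathcal R_m$ from above.

\begin{definition}[Codes with a ReLU decoder]
Let $\Gamma=(\Z/n\Z)^d$ and $0<\eta\le1$. An $(\ell,\eta,\beta)$-code with index set $I$ consists of shifts $s_{y,1},\dots,s_{y,\ell}\in\Gamma$ and a threshold $\tau_y$ for each $y\in I$, subject to the following requirement. For every message $b\in\{\pm1\}^I$, there is a random function $M:\Gamma\to[-\ell,\ell]$ such that $\E\|\hat M\|_p\le\beta$ and
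\begin{equation}\label{eq:code}
b_y\bigg[\frac1{|\Gamma|}\sum_{x\in\Gamma}\E\,\sigma\Big(\sum_{j=1}^\ell M(x+s_{y,j})\Big)-\tau_y\bigg]\ge\eta\qquad(y\in I).
\end{equation}
Here, $\hat M(k)=|\Gamma|^{-1}\sum_xM(x)e^{-2\pi ik\cdot x/n}$ for $k\in\Gamma$.
\end{definition}

\subsection{Main Results}

The first two lemmas collect known tools.

\begin{lemma}[Multiplier inequality]\label{lem:mult}
If $1\le s\le2$ and $1/u=1/s-1/2$, then
\[
\|T_Rf\|_{L^2}\le\|R\|_u\|f\|_{L^s}\le K^{(1/s-1/2-1/p)_+}\|R\|_p\|f\|_{L^s}.
\]
\end{lemma}
\begin{proof}
Use Parseval's identity, H\"older's inequality, and the Hausdorff--Young inequality $\|\hat f\|_{s^*}\le\|f\|_{L^s}$.
\end{proof}

\begin{lemma}[Gaussian averages]\label{lem:gauss}
For a bounded subset $Y$ of a Euclidean space, put $\mathcal G(Y)=\E\sup_{y\in Y}(\gamma,y)$, where $\gamma$ is a standard Gaussian vector. The corresponding Rademacher average is at most $\sqrt{\pi/2}\,\mathcal G(Y)$. An $L$-Lipschitz map increases $\mathcal G$ by at most the factor $L$. If $0\in Y$ and $\mathcal T$ is a set of linear maps of norm at most $L$, then
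\[
\mathcal G(\mathcal TY)\le C L\,\mathcal G(Y)+C\operatorname{diam}(Y)\sup_{\|f\|=1}\E\sup_{T\in\mathcal T}(\gamma,Tf),
\]
where $C$ is universal.
\end{lemma}

The first two facts are standard comparison inequalities \citep{LT91}. The third is the chain rule of \citet[Theorem~2]{Mau16}, specialized to linear maps. It is stated there for finite sets and extends to bounded sets by approximation.

\medskip
The next lemma is the main construction. The top-degree part of a polynomial stores the message. A random lower-degree part flattens the spectrum and cancels the effect of carries in the cyclic group.

\begin{lemma}[Reed--Muller code]\label{lem:rm}
Let $r\ge2$ be a multiple of $d$, let $\ell>2r$ be prime, and let $n=(2\ell)^{r/d}$. There is an $(\ell,\eta,\beta)$-code with
\[
|I|\ge(\ell/r)^{r-1},\qquad \eta=\tfrac16\,2^{-r}\ell^{-3},\qquad \beta\lesssim\ell^{\,2+r/p-r/2}.
\]
\end{lemma}
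\begin{proof}
\emph{Construction.} Write the coordinates of $x\in\Gamma$ in base $2\ell$. This gives $r$ digits, and we list the least significant digit of the first coordinate first. Let $\pi(x)\in\F_\ell^r$ be the digit vector reduced modulo $\ell$. For $w\in\F_\ell^r$, let $[w]\in\Gamma$ have digits in $\{0,\dots,\ell-1\}$ and satisfy $\pi([w])=w$. Put
\[
s=\Big\lfloor\frac{\ell-1}{r-1}\Big\rfloor,\qquad I=\{1\}\times\{0,\dots,s\}^{r-1}\subset\F_\ell^r .
\]
The shifts for $y\in I$ are $[\lambda y]$, $\lambda\in\F_\ell$.

Given $b$, prescribe the value $0$ at $y$ if $b_y=-1$, and a uniformly random value in $\F_\ell$ if $b_y=1$. Interpolate these values in the last $r-1$ variables, with degree at most $s$ in each. The total degree is at most $\ell-1$. Multiplying each monomial by a power of $X_1$ therefore gives a form $g_1$ of degree $\ell-1$ with the prescribed values on $I$. Let $g_0$ be an independent, uniformly random polynomial of total degree at most $\ell-2$. Define $M(x)$ as the representative of $(g_0+g_1)(\pi(x))$ in
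\[
J=\{-(\ell-1)/2,\dots,(\ell-1)/2\}.
\]

\emph{Distribution of the queried values.} We use the fact that $\sum_{\lambda\in\F_\ell}\lambda^j$ equals $0$ for $0\le j\le\ell-2$ and $-1$ for $j=\ell-1$. Fix $x$ and $y$. Addition in base $2\ell$ gives
\[
w_\lambda:=\pi(x+[\lambda y])=\pi(x)+\lambda y+\phi(\lambda),
\]
where $\phi(\lambda)\in\{0,1\}^r$ records the carries into the digits. We have $\phi(0)=0$ and $\phi_1\equiv0$. In particular, the first coordinate of $w_\lambda$ runs through $\F_\ell$.

The vector $(g_0(w_\lambda))_\lambda$ is uniform on a subspace $V\subset\F_\ell^\ell$. Polynomials in $X_1$ alone show that $V$ contains the hyperplane $V_0$ of vectors with sum zero. There are two cases.

Suppose that $\phi_j\not\equiv0$ for some $j$. Then $\phi_j$ takes exactly two values, so it is not affine. Thus, $\lambda\mapsto(w_\lambda)_j$ is a polynomial of some degree $e$ with $2\le e\le\ell-1$. The monomial $X_jX_1^{\ell-1-e}$ has degree at most $\ell-2$. Its value at $w_\lambda$ has degree exactly $\ell-1$ in $\lambda$, so its sum over $\lambda$ is nonzero. Hence $V=\F_\ell^\ell$, and the queried values are independent and uniform for every message.

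Suppose instead that $\phi\equiv0$. Then the $w_\lambda$ lie on a line, $V=V_0$, and $\sum_\lambda g_1(w_\lambda)=-g_1(y)$. The queried vector is therefore uniform on $\F_\ell^\ell$ if $b_y=1$, and uniform on $V_0$ if $b_y=-1$. This case includes every $x$ whose digits are all less than $\ell$, which is a fraction $2^{-r}$ of $\Gamma$.

\emph{The ReLU distinguishes the two distributions.} Let $Z_j$ be the sum of the first $j$ terms of a sequence of independent uniform elements of $J$. Under the uniform distribution on $\F_\ell^\ell$, the decoder has mean $\E\sigma(Z_\ell)$.

Under the uniform distribution on $V_0$, the integer sum of the queries is distributed as the multiple of $\ell$ nearest to $Z_{\ell-1}$. Condition on $Z_{\ell-2}=j\ell+t$ with $0\le t<\ell$. That multiple is then $(j+1)\ell$ with probability $t/\ell$, and $j\ell$ otherwise. Since $\sigma$ is affine between these two points, the decoder has mean $\E\sigma(Z_{\ell-2})$.

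Apply Jensen's inequality conditionally on $Z_{\ell-2}$, and keep only the gain on the event $Z_{\ell-2}=0$. This gives
\[
\E\sigma(Z_\ell)-\E\sigma(Z_{\ell-2})\ge\Pr(Z_{\ell-2}=0)\,\E\sigma(Z_2)\ge\frac1{3\ell}\Pr(Z_{\ell-3}=0)\ge\frac1{3\ell^3}.
\]
The last step holds because $Z_{\ell-3}$ is distributed as the difference of two independent copies of a variable with at most $\ell^2$ values.

Consequently, the average in \eqref{eq:code} depends on $b$ only through $b_y$. Its value for $b_y=1$ exceeds its value for $b_y=-1$ by at least $2\eta$. We take $\tau_y$ to be the midpoint.

\emph{Flat spectrum.} Among any $\ell-1$ distinct points, each can be separated from the others by a product of $\ell-2$ affine functions. Hence, the values of $g_0+g_1$ are $(\ell-1)$-wise independent and uniform.

Each $\hat M(k)$ is a linear combination of their $\ell^r$ centered representatives, with coefficients of modulus at most $\ell^{-r}$. Since $2r\le\ell-1$, its absolute moment of order $2r$ is the same as under full independence. Hoeffding's inequality gives $(\E|\hat M(k)|^{2r})^{1/(2r)}\lesssim\ell^{1-r/2}$. As $|\Gamma|=(2\ell)^r$,
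\[
\E\|\hat M\|_p\le|\Gamma|^{1/p}\,\E\|\hat M\|_{2r}\lesssim|\Gamma|^{1/p+1/(2r)}\ell^{1-r/2}\lesssim\ell^{\,2+r/p-r/2}.\qedhere
\]
\end{proof}

At $p=4$, we also use a variant of the Hadamard code. It is much longer, but loses only constants.

\begin{lemma}[Two-query code]\label{lem:had}
For $p=4$ and $n=8^{m+1}$, there is a $(2,\frac1{16},(3/|\Gamma|)^{1/4})$-code with $|I|=m$.
\end{lemma}
\begin{proof}
Let $x_1,\dots,x_{m+1}$ be the base-$8$ digits of the first coordinate of $x$. The set
\[
E=\Big\{x:\ x_{m+1}+\sum_{y\le m:\,b_y=1}x_y\text{ is even}\Big\}
\]
has density $1/2$. Let $M$ consist of independent uniform signs on $E$ and vanish elsewhere. Then $\E|\hat M(k)|^4\le3|\Gamma|^{-2}$, which gives the value of $\beta$.

For $y\le m$, use the shifts $0$ and $s=(8^{y-1},0,\dots,0)$. The mean of $\sigma(M(x)+M(x+s))$ is $1/2$ on $E\cup(E-s)$ and zero elsewhere. Unless $x_y=7$, adding $s$ increases $x_y$ by one and changes no other digit. The union therefore has density at least $7/8$ if $b_y=1$, and at most $5/8$ if $b_y=-1$. Take $\tau_y=3/8$.
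\end{proof}

We now use the codeword as a convolution kernel, and the queries as point sources in the input.

\begin{lemma}[From codes to neurons]\label{lem:transfer}
Let $p\ge2$. There is a constant $C_d$ such that, given an $(\ell,\eta,\beta)$-code and $\kappa\ge C_d\,n\ell^4\eta^{-2}$, we have at every resolution $N\ge K$
\[
\rho_m(\mathcal N_\kappa)\ge\frac{\eta}{4\beta\ell K^{1/p}}\min\Big(1,\sqrt{|I|/m}\Big).
\]
\end{lemma}
\begin{proof}
Choose $y\in I$ uniformly and use the input
\[
a_y=\frac1{\ell K^{1/p}}\sum_{j=1}^\ell F(\cdot+s_{y,j}/n).
\]
By \eqref{eq:fejer}, $\|a_y\|_{L^{p^*}}\le1$. Since $\nu\ge2\kappa+1$, the discrete and continuous Fourier coefficients of $a_y$ agree on the retained modes.

Extend a codeword $M$ to the step function $\tilde M$ on the torus that equals $M(x)$ on $x/n+[0,1/n)^d$. The step function of a character $k$ has $L^2$ norm one and spectrum in $k+n\Z^d$. Thus, the coefficients of $\tilde M$ on this residue class have $l_2$ norm $|\hat M(k)|$.

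Let $t$ be an independent uniform point of the torus, and let $R$ consist of the retained Fourier coefficients of $\tilde M(\cdot+t)$. Since $p\ge2$, we have $\|R\|_p\le\|\hat M\|_p$. Moreover,
\[
T_Ra_y(x)=\frac1{\ell K^{1/p}}\sum_j(\tilde M*F)(x+t+s_{y,j}/n).
\]
A translation by $z\in[-\frac12,\frac12]^d$ changes $\tilde M$ by at most $2\ell\sum_j\min(1,n|z_j|)\le2\ell\sum_j\sqrt{n|z_j|}$ in $L^1$ of the torus. The usual pointwise bound on the Fej\'er kernel gives $\int|z_j|^{1/2}F(z)\,dz\lesssim\kappa^{-1/2}$. For $C_d$ large enough, it follows that
\[
\ell\int|\tilde M*F-\tilde M|\le\eta/2 .
\]
Averaging over $t$ turns the grid mean into an integral over the torus. Hence, \eqref{eq:code} gives
\begin{equation}\label{eq:margin}
b_y\big[\ell K^{1/p}\,\E\langle\sigma(T_Ra_y)\rangle-\tau_y\big]\ge\eta/2 .
\end{equation}

Fix sampled indices $y_1,\dots,y_m$ and signs $\epsilon_i$. Put
\[
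z_y=\sum_{i:\,y_i=y}\epsilon_i,\qquad W=\sup_{h\in\mathcal N_\kappa}\sum_yz_y\langle h(a_y)\rangle\ge0 .
\]
By homogeneity, $\sum_yz_y\langle\sigma(T_Ra_y)\rangle\le W\|R\|_p$ for every $R$. Choose $b$ with $b_yz_y=|z_y|$, and average over the corresponding random $R$. By \eqref{eq:margin},
\[
\beta\ell K^{1/p}\,W\ge\sum_y\big(z_y\tau_y+\eta|z_y|/2\big).
\]
Finally, with $w=m/|I|$, we have $\E z_y=0$, $\E z_y^2=w$, and $\E z_y^4\le w+3w^2$. H\"older's inequality gives
\begin{equation}\label{eq:moment}
\E|z_y|\ge(\E z_y^2)^{3/2}(\E z_y^4)^{-1/2}\ge\tfrac12\min(w,\sqrt w).
\end{equation}
The claim follows from $\rho_m(\mathcal N_\kappa)\ge\E W/m$.
\end{proof}

\begin{lemma}[Lower bound for one neuron]\label{lem:neuron}
For all $p$, we have $\rho_m(\mathcal N_\kappa)\ge1/(4\sqrt m)$. For $p\ge2$ and every $\delta>0$,
\[
\rho_m(\mathcal N_\kappa)\gtrsim K^{1/2-2/p-\delta}\min\big(1,\sqrt{K/m}\big).
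\]
For $p=4$ and $\kappa\ge C_d'\,8^m$, with a suitable constant $C_d'$, we have $\rho_m(\mathcal N_\kappa)\gtrsim1$.
\end{lemma}
\begin{proof}
The input $a=1$ and the zero mode give $\rho_m\ge m^{-1}\E(\sum_i\epsilon_i)_+\ge1/(4\sqrt m)$. This also proves the second claim when $\kappa$ is bounded in terms of $d$ and $\delta$.

Otherwise, fix a multiple $r\ge2$ of $d$ with $r\ge(10d+7)/\delta$. For the code of Lemma~\ref{lem:rm}, the hypothesis of Lemma~\ref{lem:transfer} reads $\kappa\ge C_{d,r}\,\ell^{r/d+10}$. By Bertrand's postulate, some prime $\ell>2r$ satisfies this with $K\asymp\ell^{r+10d}$. Then
\begin{align*}
\rho_m(\mathcal N_\kappa)
&\gtrsim\ell^{-6}\,\ell^{r(1/2-1/p)}K^{-1/p}\min\big(1,\sqrt{\ell^{r-1}/m}\big)\\
&\gtrsim\ell^{-10d-7}K^{1/2-2/p}\min\big(1,\sqrt{K/m}\big),
\end{align*}
and $\ell^{10d+7}\lesssim K^\delta$.

For the last claim, apply Lemma~\ref{lem:transfer} to the code of Lemma~\ref{lem:had} at the smallest admissible cutoff. There, $K\asymp|\Gamma|$ and $\beta K^{1/4}\lesssim1$. The class $\mathcal N_\kappa$ increases with $\kappa$, so the bound holds for all larger cutoffs.
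\end{proof}

We turn to the upper bounds. The next reduction to convex hulls follows \citet{NTS15}. Let $\mathcal T$ consist of the maps $\pm U_z$ and all $T_R$ with $\|R\|_p\le1$. Define
\[
\mathcal F_0=\{a\mapsto\lambda a:|\lambda|\le1\},\qquad
\mathcal F_t=\sigma\circ\conv\{T\circ f:T\in\mathcal T,\ f\in\mathcal F_{t-1}\}.
\]

\begin{lemma}[Reduction to one channel]\label{lem:peel}
We have $\HC\subset H^{(D+1)\theta}\conv(\pm\mathcal F_D)$.
\end{lemma}
\begin{proof}
We write $v_{t,j}=\lambda_{t,j}f_{t,j}(a)$ with $\lambda_{t,j}\ge0$ and $f_{t,j}\in\mathcal F_t$. Initially, $\|\lambda_0\|_{p^*}\le H^\theta\|P\|_q$. By the homogeneity of $\sigma$, we may take
\[
\lambda_{t,j}=\sum_l\Big(\sum_z|A_{t,j,zl}|+\|R_{t,jl}\|_p\Big)\lambda_{t-1,l}.
\]
H\"older's inequality gives $\|\lambda_t\|_{p^*}\le H^\theta\|(A_t,R_t)\|\,\|\lambda_{t-1}\|_{p^*}$. It also gives $\sum_j|Q_j|\lambda_{D,j}\le\|Q\|_p\|\lambda_D\|_{p^*}$.
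\end{proof}

\begin{lemma}[Size of the output]\label{lem:size}
Let $p\ge4$ and $\|a\|_{L^{p^*}}\le1$. Then
\[
\|h(a)\|_{L^1}\lesssim H^{(D+1)\theta}
\begin{cases}K^{1/2-2/p},&h\in\HC,\\ K^{\alpha_D},&h\in\HF.\end{cases}
\]
\end{lemma}
\begin{proof}
Put $B_0=K^{1/2-2/p}$. In both cases, we use $|\sigma(f'+f'')-\sigma(f')|\le|f''|$.

For $f\in\mathcal F_t$, we claim that $f(a)=f'+f''$ with $\|f'\|_{L^{p^*}}\le1$ and $\|f''\|_{L^2}\le tB_0$. Shifts, convex combinations, and $\sigma$ preserve such a decomposition. By Lemma~\ref{lem:mult}, a multiplier maps the whole sum to a function of $L^2$ norm at most $(t+1)B_0$. The claim follows by induction, and Lemma~\ref{lem:peel} completes the CNN case.

In the FCN case, rescale so that $\|P\|_q$, $\|Q\|_p$, and all layer norms are at most one. Put
\[
\bar q=\max(q,p^*),\qquad s_1=\min(\bar q,2),\qquad B_1=K^{(1/\bar q-1/2-1/p)_+}\le B_0,
\]
and let $|v|_s=(\sum_j\|v_j\|_{L^s}^{p^*})^{1/p^*}$. We have $|(Av)_j(x)|\le\|A_{xj,\cdot\cdot}\|_pN^{1/p^*}|v|_{p^*}$ and $\theta=1/p^*-1/\bar q$. Together with Lemma~\ref{lem:mult}, this yields
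\[
|Av|_{\bar q}\le H^\theta|v|_{p^*},\qquad |T_Rv|_2\le H^\theta K^{(1/s-1/2-1/p)_+}|v|_s\quad(1\le s\le2),
\]
where $T_R$ now denotes the multi-channel multiplier. Define
\[
x_t=H^{-(t+1)\theta}|\sigma(A_tv_{t-1})|_{s_1},\qquad
y_t=H^{-(t+1)\theta}|v_t-\sigma(A_tv_{t-1})|_2 .
\]
Since $p^*\le s_1\le2$, we obtain
\[
x_1\le1,\qquad y_1\le B_0,\qquad x_{t+1}\le x_t+y_t,\qquad y_{t+1}\le B_1x_t+y_t .
\]
Thus, $\max(x_t,y_t)\le2B_0$ for $t=1,2$. Two further steps multiply this maximum by at most $4B_1$. Hence $x_D+y_D\lesssim B_0B_1^{\lfloor(D-1)/2\rfloor}=K^{\alpha_D}$. Finally, $\|h(a)\|_{L^1}\le|v_D|_1$.
\end{proof}

Define the effective number of modes by
\[
K_0=1\ \ (p\le2),\qquad K_0=\min(K,m)\ \ (2<p\le4),\qquad K_0=K\ \ (p>4).
\]
Then \eqref{eq:phi} becomes $\Phi_p(K,m)=K_0^{1/2-2/p}\min(1,\sqrt{K_0/m})$.

For $p>2$, the CNN branch can carry functions with large $L^2$ norm through every layer. We handle them by a change of density, a standard device in the geometry of $L^s$ spaces.

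\begin{lemma}[Decay with the sample size]\label{lem:upper}
We have $\mathcal R_m(\HC)\lesssim H^{(D+1)\theta}K_0^{1-2/p}m^{-1/2}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:peel}, it suffices to treat $\conv(\pm\mathcal F_D)$. Put $\Lambda=K_0^{1/2-1/p}\ge1$ and $s=p^*$.

\emph{Sparse multipliers.} For $p>2$, let $\mathcal T'\subset\mathcal T$ consist of the signed shifts and the multipliers with at most $K_0$ nonzero entries. For $p\le2$, let $\mathcal T'=\mathcal T$. Every multiplier in $\mathcal T'$ has $\|R\|_2\le\Lambda$. Define $\mathcal F_t'$ using $\mathcal T'$ in place of $\mathcal T$.

The two families differ only if $2<p\le4$ and $K_0=m<K$. In that case, obtain $R'$ from $R$ by deleting the entries of modulus at most $m^{-1/p}$. At most $m$ entries remain. With $1/u=1/2-1/p$, we have $u\ge p$ and
\[
\|R-R'\|_u\le m^{1/u-1/p}=\Lambda^2m^{-1/2}.
\]
By Lemma~\ref{lem:mult}, all maps in $\mathcal T$ are contractions on $L^s$ in this range, and $T_R-T_{R'}$ has norm at most $\Lambda^2m^{-1/2}$ on $L^s$. By induction, each member of $\mathcal F_D$ is within $D\Lambda^2m^{-1/2}$ of a member of $\mathcal F_D'$, in $L^s$ and uniformly over the inputs. We may therefore work with $\mathcal F'_D$.

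\emph{Change of density.} Suppose that $p>2$, and fix an input $a$. Let $|z|$ be the cyclic maximum distance from $z$ to $0$, measured in grid steps. Put
\[
\bar a(x)=\frac{\sum_{z\in\Omega}2^{-|z|/c}|a(x+z)|^s}{\sum_{z\in\Omega}2^{-|z|/c}},\qquad
\omega=\Big(1+\frac{\bar a}{K_0}\Big)^{1-2/s},\qquad \|f\|_\omega^2=\langle\omega|f|^2\rangle .
\]
Then $\langle\bar a\rangle\le1$, $|a|^s\lesssim\bar a$, and $\omega\le1$. It follows that
\[
\|a\|_\omega^2\lesssim K_0^{2/s-1}\langle\bar a\rangle\le\Lambda^2 .
\]
A kernel offset changes $\bar a$, and hence $\omega$, by at most a factor of two. Thus, $\|U_zf\|_\omega\le\sqrt2\|f\|_\omega$.

Split any $f$ as $f'+f''$, where $f'$ is supported on $\{\bar a\le K_0\}$ and $f''$ on its complement. On the first set, $\omega\ge1/2$. On the second, $\omega^{-s/(2-s)}\le2\bar a/K_0$. H\"older's inequality gives
\begin{equation}\label{eq:split}
\|f'\|_{L^2}\le\sqrt2\|f\|_\omega,\qquad
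\|f''\|_{L^s}\le(2/K_0)^{1/s-1/2}\|f\|_\omega\le\sqrt2\,\Lambda^{-1}\|f\|_\omega .
\end{equation}
A multiplier in $\mathcal T'$ has norm at most $1$ on $L^2$, and at most $\Lambda$ from $L^s$ to $L^2$ by Lemma~\ref{lem:mult}. Therefore,
\begin{equation}\label{eq:weighted}
\|a\|_\omega\lesssim\Lambda,\qquad\|f\|_{L^1}\le3\|f\|_\omega,\qquad\|Tf\|_\omega\le3\|f\|_\omega\quad(T\in\mathcal T').
\end{equation}
For $p\le2$, take $\omega=1$, $f'=f$, and $f''=0$. Then \eqref{eq:weighted} is immediate.

\emph{Gaussian average of one layer.} Let $\omega_i$ be the weight of $a_i$. We work in the Euclidean space of tuples $f=(f_1,\dots,f_m)$ with $\|f\|^2=\sum_i\|f_i\|_{\omega_i}^2$, on which $\mathcal T'$ acts coordinatewise. We claim that
\begin{equation}\label{eq:layer}
\E\sup_{T\in\mathcal T'}(\gamma,Tf)\lesssim\Lambda\|f\| .
\end{equation}
The shifts contribute at most $3c\|f\|$. For the multipliers, extend the inner products complex-linearly and write
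\[
(\gamma,T_Rf)=\sum_kR_kX_k(f),\qquad X_k(f)=\sum_i\hat f_i(k)(\gamma_i,e_k)_{\omega_i}.
\]
Each $X_k(f)$ is a centered Gaussian variable with $\E|X_k(f)|^2\le\sum_i|\hat f_i(k)|^2$. The part $f'$ thus contributes at most $\Lambda\,\E\|X(f')\|_2\le\sqrt2\Lambda\|f\|$.

For $p>2$, it remains to treat $f''$. The Hausdorff--Young inequality and \eqref{eq:split} give
\[
\Delta:=\Big(\sum_i\|\widehat{f_i''}\|_p^2\Big)^{1/2}\le\sqrt2\,\Lambda^{-1}\|f\| .
\]
If $K_0=K$, the contribution is at most $\Lambda\,\E\|X(f'')\|_2\le\Lambda^2\Delta$. Otherwise, $p\le4$, and we use $\|R\|_{p^*}\le\Lambda^2$. The bound $\E|X_k|^4\le3(\E|X_k|^2)^2$ and Minkowski's inequality give $\E\|X(f'')\|_p\le3^{1/4}\Delta$. This proves \eqref{eq:layer}.

\emph{Induction over the layers.} The set $Y_t=\{(f(a_i))_i:f\in\mathcal F_t'\}$ contains $0$. By \eqref{eq:weighted}, its diameter is $\lesssim\Lambda\sqrt m$. Since $Y_0$ is a segment, $\mathcal G(Y_0)\lesssim\Lambda\sqrt m$. Neither convex hulls nor $\sigma$ increase $\mathcal G$. Lemma~\ref{lem:gauss} and \eqref{eq:layer} now give
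\[
\mathcal G(Y_t)\lesssim\mathcal G(Y_{t-1})+\Lambda^2\sqrt m .
\]
Hence $\mathcal G(\conv(\pm Y_D))\le2\mathcal G(Y_D)\lesssim\Lambda^2\sqrt m$. By \eqref{eq:weighted}, the map $f\mapsto(\psi_i(f_i))_i$ is $3$-Lipschitz. Apply the comparison inequalities of Lemma~\ref{lem:gauss} and divide by $m$.
\end{proof}

We can now prove the main theorems.

\begin{theorem}[FNO with CNN layers]\label{thm:cnn}
For all $p,q\in[1,\infty]$, $D,H,m\ge1$, $N\ge K$, and $\delta>0$,
\[
K_0^{-\delta}H^{(D+1)\theta}\,\Phi_p(K,m)\lesssim\rho_m(\HC)\le\mathcal R_m(\HC)\lesssim H^{(D+1)\theta}\,\Phi_p(K,m).
\]
If $p=4$ and $\kappa\ge C_d'8^m$, the factor $K_0^{-\delta}$ can be omitted. The lower bounds use only networks with $A_t=0$ for all $t$.
\end{theorem}
\begin{proof}
For $p>4$ and $m\le K$, the upper bound follows from \eqref{eq:trivial} and Lemma~\ref{lem:size}. In all other cases, it is Lemma~\ref{lem:upper}.

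For the lower bound, first use one channel. Follow a neuron from $\mathcal N_\kappa$ by $D-1$ layers whose only nonzero weight is a $1$ at the zero mode. These layers have norm one and preserve the mean of a nonnegative function. Choose $\kappa'\le\kappa$ with $3^{-d}K_0\le(2\kappa'+1)^d\le K_0$, and apply Lemma~\ref{lem:neuron} to $\mathcal N_{\kappa'}\subset\mathcal N_\kappa$. For the additional claim at $p=4$, apply its last part to $\mathcal N_\kappa$. This settles the case $\theta=0$.

If $\theta>0$, we replicate the channel as in \citet{NTS15}. Take $P_j=H^{-1/q}$ and $Q_j=H^{-1/p}$. Between every pair of channels, place the one-channel weights multiplied by $H^{-1/p-1/q}$. All group norms are unchanged, and the output is multiplied by $H^{(D+1)\theta}$.
\end{proof}

A multiplier cannot increase the $L^2$ norm by more than $\|R\|_p$. With CNN layers, the gain from spreading a point source is therefore available only once. An FCN layer can concentrate the signal into a new point source, and the gain can then be repeated.

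\begin{theorem}[FNO with FCN layers]\label{thm:fcn}
Let $p\ge4$, and let $\alpha_D$ be given by \eqref{eq:alpha}. Then
\[
\mathcal R_m(\HF)\lesssim H^{(D+1)\theta}K^{\alpha_D}.
\]
If $m\le K$, and either $q\ge p^*$ or $N\le2^dK$, then for every $\delta>0$,
\[
\rho_m(\HF)\gtrsim H^{(D+1)\theta}K^{\alpha_D-\delta}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:trivial} and Lemma~\ref{lem:size}. For the lower bound, the replication argument above reduces the problem to $H=1$. Put $\bar q=\max(q,p^*)$, and consider the FCN layer
\[
(Av)(x)=2^{-d}K^{1/\bar q-1}F(x)\langle v\rangle,\qquad R=0 .
\]
By \eqref{eq:fejer}, its norm is
\[
N^\theta\|A\|_{p,q}=2^{-d}K^{1/\bar q-1}N^{\theta+1/q-1/p^*}\|F\|_{L^q}\le2^{-d}(N/K)^{(1/q-1/p^*)_+}\le1 .
\]

Follow it by a layer with $A=0$ and $R_k=K^{-1/p}\zeta_k$. Here, $\zeta_0$ is a uniform sign and the other $\zeta_k$ are uniform on the unit circle, all independent subject to $\zeta_{-k}=\overline{\zeta_k}$. At each $x$, the variable $T_RF(x)$ is symmetric and has variance $K^{-2/p}\sum_k\hat F(k)^2\gtrsim K^{1-2/p}$. Its fourth moment is at most three times the squared variance. The first inequality in \eqref{eq:moment} shows that some choice of $R$ has $\langle\sigma(T_RF)\rangle\gtrsim K^{1/2-1/p}$.

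Fix this choice. The two layers multiply the mean of every nonnegative function by the same factor, which is $\gtrsim K^{1/\bar q-1/2-1/p}$. Start with a neuron from $\mathcal N_\kappa$. If this exponent is positive, append $\lfloor(D-1)/2\rfloor$ such pairs. Fill the remaining depth with zero-mode layers, and apply Lemma~\ref{lem:neuron}.
\end{proof}

\begin{corollary}[Bounds independent of the number of modes]
Let $q\le p^*$. At every fixed depth and width, as $m\to\infty$,
\[
\sup_{K\le N}\mathcal R_m(\HC)\quad
\begin{cases}
\asymp m^{-1/2},&p\le2,\\
=m^{1/2-2/p+o(1)},&2<p<4,\\
\asymp1,&p=4,\\
=\infty,&p>4,
\end{cases}
\]
where the supremum is over both $K$ and $N$.
\end{corollary}
\begin{proof}
Take the supremum in Theorem~\ref{thm:cnn}.
\end{proof}

For a distribution $\mathcal D$ of pairs $(a,u)$ and an i.i.d.\ sample $S$ of size $m$, let $L_{\mathcal D}$ and $L_S$ be the expected and empirical losses. Let $h^\star$ be any minimizer of $L_S$ over the class. A minimizer exists because the weights can be rescaled into a compact set.

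\begin{corollary}[Generalization error]
Let $\mathcal H$ be $\HC$ or $\HF$. Consider compactly supported distributions with $\|a\|_{L^{p^*}}\le1$.
\begin{enumerate}
\item[(i)] For the loss $\|h(a)-u\|_{L^1}$,
\[
\rho_m(\mathcal H)\le\sup_{\mathcal D}\E\big[L_{\mathcal D}(h^\star)-L_S(h^\star)\big]\le2\mathcal R_m(\mathcal H).
\]
\item[(ii)] Let $p\ge4$, $m\le K$, $\delta>0$, and $B=K^{1/2-2/p}$. For the loss $\|h(a)-u\|_{L^2}^2$, some distribution with $|u|\equiv B$ satisfies
\[
\E\big[L_{\mathcal D}(h^\star)-L_S(h^\star)\big]\gtrsim B^2K^{-\delta}.
\]
If $p=4$ and $\kappa\ge C_d'8^m$, the right-hand side can be replaced by $1$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bound in (i) is symmetrization. For the lower bounds, draw $a$ from $\mu$, and let $u\equiv\epsilon B$ with an independent uniform sign $\epsilon$.

In (i), choose $B$ to exceed $|h(a)(x)|$ for all $h$, all $x$, and all $a$ in the support of $\mu$. The loss is then $B-\epsilon\langle h(a)\rangle$. Hence $L_{\mathcal D}\equiv B$, and the gap of $h^\star$ equals $\sup_h m^{-1}\sum_i\epsilon_i\langle h(a_i)\rangle$.

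In (ii), we have $L_{\mathcal D}(h^\star)\ge B^2$. Let $h$ be a neuron followed by zero-mode layers. Lemma~\ref{lem:mult} gives $\|h(a)\|_{L^2}\le B$. For $0\le\lambda\le1$,
\[
L_S(h^\star)\le L_S(\lambda h)\le B^2+\lambda^2B^2-\frac{2\lambda B}m\sum_i\epsilon_i\langle h(a_i)\rangle .
\]
Let $\rho\le B$ be the Rademacher average of these networks under $\mu$. Optimize over $h$, take expectations, and set $\lambda=\rho/B$. The expected gap is at least $\rho^2$. Lemma~\ref{lem:neuron}, applied with $\delta/2$, completes the proof.
\end{proof}

\section{Examples}

\noindent{\bf Rates for various $p$.} Table~\ref{tab} compares the bounds for several values of $p$ used in the experiments of \citet{KK22}. We take $q=p^*$, so the width does not appear.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
$p$ & Kim and Kang & CNN, $m\ge K$ & CNN, $m\le K$ & FCN, $m\le K$\\
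\hline
$2$ & $K^{D/2}$ & $m^{-1/2}$ & $m^{-1/2}$ & not determined\\
$2.5$ & $K^{3D/5}$ & $K^{1/5}m^{-1/2}$ & $m^{-3/10}$ & not determined\\
$4$ & $K^{3D/4}$ & $K^{1/2}m^{-1/2}$ & $1$ & $1$\\
$8$ & $K^{7D/8}$ & $K^{3/4}m^{-1/2}$ & $K^{1/4}$ & $K^{\lceil D/2\rceil/4}$\\
$\infty$ & $K^{D}$ & $Km^{-1/2}$ & $K^{1/2}$ & $K^{\lceil D/2\rceil/2}$\\
\hline
\end{tabular}
\caption{Upper bounds on the complexity. Those in the last three columns are optimal up to a factor $K_0^{\delta}$, for every $\delta>0$.}\label{tab}
\end{table}

\noindent{\bf Dependency on the activation.} The slow rates do not occur for a linear layer tested against linear functionals. Let $p\ge2$ and $|\varphi_i|\le1$. Then $\langle\varphi_iT_Ra_i\rangle=\sum_kR_kz_{ik}$, where $z_{ik}=\hat a_i(k)\hat\varphi_i(-k)$. The H\"older and Hausdorff--Young inequalities give $\|z_i\|_{p^*}\le K^{(1/2-2/p)_+}$. Since $p^*\le2$,
\[
\E\sup_{\|R\|_p\le1}\frac1m\sum_i\epsilon_i\langle\varphi_iT_Ra_i\rangle
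\le\frac1m\Big(\sum_i\|z_i\|_{p^*}^{p^*}\Big)^{1/p^*}\le K^{(1/2-2/p)_+}m^{-1/p}.
\]
At $p=4$, this is $m^{-1/4}$ for any number of modes. By Lemma~\ref{lem:neuron}, inserting one ReLU removes the decay entirely.

\section{Conclusion}

We determined the optimal exponents in group-norm bounds for ReLU FNOs with CNN layers, with inputs measured in the dual norm. A bound that decays with the sample size, uniformly in the number of modes, exists exactly when $p<4$. For $p\ge4$ and $m\le K$, discarding the Rademacher signs loses only a factor $K^{o(1)}$. The same holds for FCN layers at the worst resolution. For those layers, the exponent of $K$ grows with the depth exactly when $1/\max(q,p^*)>1/2+1/p$.

Several questions remain. We have not determined the subpolynomial factor between our bounds, or the best dependence of the constants on the depth. For FCN layers, our bounds are not matched when $p<4$ or $m>K$. Finally, our hard inputs are sums of a few band-limited point sources. They limit every bound that uses only the $L^{p^*}$ norm of the data, but they do not rule out better rates for smooth data.

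\end{document}
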